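# Mixture Gains in Preference-centric Bandits: Sharp Limits for Concave Distortions

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-centric bandits score a resource allocation policy by a distorted expectation of its reward distribution. Under such scores, a mixture of arms can beat every single arm. This paper studies how large that advantage can be. Consider nonnegative rewards and nondecreasing, concave, $L$-Lipschitz distortions $h$ with $h(0)=0$ and $h(1)=1$. Let $\mathsf G(L)$ be the supremum of the ratio between the best mixture and the best single arm. We prove that $\mathsf G(L)=2-1/L$ if and only if $L\le4$, and that
$$\mathsf G(L)=\frac{\ln L}{1+\ln\ln L}+o(1)\qquad\text{as }L\to\infty ,$$
where the error is additive. In particular, the outage distortion at level $\gamma$ has gain $1+\gamma$, and it is extremal for its Lipschitz constant exactly when $\gamma\le3/4$. For every distortion in the class, rate selection over finite-state channels approaches the largest gain available in any bandit. If concavity is weakened to the requirement that $h(u)/u$ be nonincreasing, the gain $G$ satisfies $G^G\le L$, which is sharp whenever $L=n^n$ for an integer $n\ge2$.

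## 1 Introduction

A transmitter that does not know its channel has to learn which rates to use from the outcomes of its transmissions. Multi-armed bandits (MABs) are a standard model for this task. When performance is measured by average throughput, learning ends with the selection of one rate, since randomizing among rates cannot raise an average above its largest term.

Metrics that are sensitive to the tails of the throughput distribution behave differently. Cassel, Mannor, and Zeevi [4] studied bandits under general distributional criteria. Tatlı et al. [9, 10] developed a framework based on preference metrics (PMs), in which the optimal policy can be a mixture of arms. Carrasco and Cholaquidis [3] give gradient methods for learning such mixtures. Tatlı and Tajer [11] apply the PM framework to rate selection under an outage-motivated distortion. They exhibit a channel on which a mixture beats the best rate by a factor of $13/12$, and they observe that other concave distortions can also favor mixtures.

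These results leave open the size of the advantage, which determines whether learning a mixture is worth the effort. The definitions alone bound the gain by the Lipschitz constant $L$ of the distortion. For nonnegative rewards and normalized, nondecreasing, concave distortions, we show that the worst case is far smaller. It equals $2-1/L$ up to the threshold $L=4$, and in that range the distortion of [11] is extremal. Beyond the threshold, other distortions do better, and the worst case approaches $\ln L/(1+\ln\ln L)$ with vanishing additive error. All the lower bounds for this class come from the rate-selection model of [11].

The qualitative question of when mixing never helps is well understood. Wakker [12] and Wang and Wu [13] characterize the distortions for which this happens, and Delage, Kuhn, and Wiesemann [5] study when randomization reduces risk. Rate selection under the outage distortion resembles selling with limited supply, where two-price lotteries are classical [2]. Our value $1+\gamma$ for this one distortion is elementary and is close to the familiar factor-of-two comparison between price lotteries and single prices. In functional-analytic terms, the gain is the norm of an embedding of a mixed-norm Lorentz space into a Lorentz space on a product. Embeddings of this type are studied in [1, 8], and the integral in our Theorem 1 resembles Lorentz's criterion for a Lorentz space to be an Orlicz space [7]. Our main contributions are the extremal results in Theorems 2–4, for which we know of no earlier counterparts.

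Section 2 defines the mixture gain. Section 3 reduces it to rate selection and constructs the channels used for the lower bounds. Section 4 states the sharp limits, and Section 5 concludes. Proofs not given in the main text are in the appendices.

## 2 PM-centric Framework and Mixture Gain

**Bandit model.** An instance $\boldsymbol\nu=(\mathbb F_1,\dots,\mathbb F_K)$ consists of finitely many cumulative distribution functions (CDFs) on $[0,\infty)$. They have finite means, and at least one mean is positive. We write $S_i\triangleq1-\mathbb F_i$.

**Preference metric.** Following [10, 11], the PM of a CDF $\mathbb Q$ under the distortion $h$ is
$$U_h(\mathbb Q)\triangleq\int_0^\infty h\big(1-\mathbb Q(x)\big)\,\mathrm dx .\tag{1}$$
For $L\ge1$, let $\mathcal H_L$ be the set of nondecreasing, concave, $L$-Lipschitz functions $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. The Lipschitz condition makes $U_h$ $L$-Lipschitz in the 1-Wasserstein distance, which is Assumption 1 of [11] with $q=1$. We denote the right derivative by $h'$, with the convention $h'(1)=0$. We also set $\sigma(u)\triangleq h(u)/u$, which is nonincreasing and takes values in $[1,L]$.

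**Mixture gain.** Let $U^\star\triangleq\max_{\boldsymbol\alpha\in\Delta^{K-1}}U_h\big(\sum_i\alpha(i)\mathbb F_i\big)$ be the oracle's value, where $\Delta^{K-1}$ is the probability simplex. Define
$$G(h,\boldsymbol\nu)\triangleq\frac{U^\star}{\max_iU_h(\mathbb F_i)},\qquad G(h)\triangleq\sup_{\boldsymbol\nu}G(h,\boldsymbol\nu),\qquad\mathsf G(L)\triangleq\sup_{h\in\mathcal H_L}G(h).\tag{2}$$
The number of arms is unrestricted. Since $u\le h(u)\le Lu$, we have $1\le\mathsf G(L)\le L$.

**Relation to regret.** The regret in [11] is $U^\star$ minus the expected PM of the mixture given by the policy's sampling fractions. Suppose that the largest sampling fraction tends to one in probability. By continuity, the lower limit of the regret is at least $(1-1/G(h,\boldsymbol\nu))\,U^\star$. Equality holds if the policy concentrates on an arm with the largest PM. The gain therefore measures the loss that solitary-arm policies cannot remove by learning.

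**Rate selection.** A $K$-state channel has capacities $0<r_1<\dots<r_K$, which are also the available rates. Rate $r_i$ succeeds with probability $p_i$, where $1=p_1>\dots>p_K>0$. Arm $i$ has the law $r_i\cdot\mathrm{Bern}(p_i)$. This is the model of [11, Section 3.3].

## 3 Mixture Gains in Rate Selection

### 3.1 Gain of a Given Distortion: A Variational Formula

For $\lambda\ge0$, define
$$\psi_\lambda(u)\triangleq\sup_{0<p\le1}\left(\frac{h'(u)}{h(p)}-\frac\lambda p\right)_+,\qquad\Phi_h(\lambda)\triangleq\int_0^1\psi_\lambda(u)\,\mathrm du\in[0,\infty].\tag{3}$$

**Theorem 1 (Rate selection is extremal).** *For every $L\ge1$ and $h\in\mathcal H_L$,*
$$G(h)=\min_{\lambda\ge0}\big\{\lambda+\Phi_h(\lambda)\big\}.\tag{4}$$
*The supremum defining $G(h)$ is unchanged when it is restricted to rate-selection instances.*

Thus, arms with richer reward distributions, such as those produced by layered coding, cannot raise the worst-case gain.

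### 3.2 Outage Distortion: Two-state Channels

For $\gamma\in(0,1)$, the outage distortion of [11] is $h_\gamma(u)\triangleq\min\{u/(1-\gamma),1\}$. Its Lipschitz constant is $L=1/(1-\gamma)$.

**Corollary 1.** *For every $\gamma\in(0,1)$, we have $G(h_\gamma)=1+\gamma=2-1/L$.*

*Proof.* We have $\psi_1=L-1$ on $(0,1/L)$ and $\psi_1=0$ on $(1/L,1)$. Hence $\Phi_{h_\gamma}(1)=\gamma$, and (4) gives the upper bound.

For the lower bound, take rates $1$ and $(1-\gamma)/\varepsilon$ with success probabilities $1$ and $\varepsilon<1-\gamma$. Both arms have PM 1. Their mixture with weights $(1-\gamma,\gamma)$ has PM $1+\gamma\big(1-\varepsilon/(1-\gamma)\big)$. Let $\varepsilon\to0$. ∎

At $\gamma=0.1$, the example in [11] achieves $13/12\approx1.083$, and no instance exceeds $1.1$.

**Remark.** We treat $U_{h_\gamma}$, the mean of the best $1-\gamma$ fraction of outcomes, as a metric in its own right and do not identify it with outage capacity. We also do not use the mixture in [11, Theorem 1, part 3], which is not always optimal. For $\gamma=0.1$, rates $(1,10)$, and success probabilities $(1,1/2)$, that mixture has PM 2, whereas rate 10 alone has PM $50/9$.

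### 3.3 Accumulating Gains: Finite-state Channels

The outage distortion has one kink. If a distortion has several kinks at widely separated probability scales, each kink can serve a different rate, and the contributions add. Define
$$y(\alpha,\ell)\triangleq\frac{\alpha\ell}{1-\alpha+\alpha\ell},\qquad\alpha\in[0,1],\ \ell\ge1 .\tag{5}$$
This is the fraction of its PM that an on–off arm retains when it is used with frequency $\alpha$, if the slope of $h$ drops by a factor $\ell$ at the resulting probability of success.

**Lemma 1.** *Let $\ell_0,\dots,\ell_N\ge1$ have product $L$, and let $\alpha_0,\dots,\alpha_N>0$ have sum 1. Then*
$$\mathsf G(L)\ \ge\ \min\{\alpha_0\ell_0,1\}+\sum_{j=1}^Ny(\alpha_j,\ell_j).\tag{6}$$
*The bound holds even when the instances are restricted to rate selection over $(N+1)$-state channels.*

## 4 Sharp Limits on the Mixture Gain

### 4.1 Extremality of the Outage Distortion

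**Theorem 2 (Exact value and threshold).** *For $1\le L\le4$, we have $\mathsf G(L)=2-1/L$. For $L>4$,*
$$2-\frac1L\ <\ \frac74+\tanh\!\Big(\frac14\ln\frac L4\Big)\ \le\ \mathsf G(L)\ \le\ \frac74+\frac14\ln\frac L4 .\tag{7}$$
*Consequently, $h_\gamma$ maximizes $G$ over $\mathcal H_{1/(1-\gamma)}$ if and only if $\gamma\le3/4$.*

For $\gamma\le3/4$, the factor $1+\gamma$ therefore cannot be improved by changing the arms, their number, or the distortion within this class. Above the threshold, three-state channels already give a larger gain. The two bounds on $\mathsf G(L)$ in (7) are close for moderate $L$. For example, $1.975<\mathsf G(10)<1.980$ and $2.41<\mathsf G(100)<2.56$.

### 4.2 Growth with the Lipschitz Constant

**Theorem 3 (Asymptotic value).** *As $L\to\infty$,*
$$\mathsf G(L)=\frac{\ln L}{1+\ln\ln L}+\Theta\!\left(\frac{\ln\ln\ln L}{\ln\ln L}\right).\tag{8}$$

The gain is thus unbounded, although it grows slowly. The leading term is the maximum of $(1/N+L^{-1/N})^{-1}$ over real $N>0$, and it arises from using $N$ equal kinks in Lemma 1. The upper bound shows that smoothing the kinks, or letting their scales overlap, improves on this by only a vanishing amount. Its main step compares an arbitrary concave distortion with a one-kink distortion, separately for each pair $(u,p)$ in (3).

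### 4.3 Beyond Concavity

Let $\mathcal S_L\supseteq\mathcal H_L$ be the class obtained by replacing concavity in the definition of $\mathcal H_L$ with the requirement that $h(u)/u$ be nonincreasing.

**Theorem 4.** *Every $h\in\mathcal S_L$ satisfies $G(h)^{G(h)}\le L$. For every integer $n\ge2$,*
$$\sup_{h\in\mathcal S_{n^n}}G(h)=n,$$
*and this value is approached by rate selection over $n$-state channels.*

Some condition on the shape of $h$ is necessary. Fix $L>1$, and take $\tilde h\in\mathcal S_{n^n}$ and an on–off instance with gain close to $n$. Multiply all success probabilities by $\delta=1-1/L$. Set $h(u)=\delta n^{-n}\tilde h(u/\delta)$ on $[0,\delta]$, and extend it affinely to $h(1)=1$. This $h$ is nondecreasing and $L$-Lipschitz. The PM of every mixture is multiplied by the same constant, so the gain is still close to $n$, which is arbitrary.

## 5 Conclusion

We have quantified the advantage of mixture policies for nonnegative rewards and normalized, nondecreasing, concave, Lipschitz distortions. Under the outage distortion, the best solitary arm loses at most a fraction $\gamma/(1+\gamma)$ of the oracle's value. Mixtures therefore offer little for this metric when $\gamma$ is small. Large gains are possible for other concave distortions, but a gain of $G$ requires $L\ge G^G$. The channels in our constructions have widely separated rates, so gains on a particular rate table may be smaller. The exact value of $\mathsf G(L)$ at a fixed $L>4$ remains open. We conjecture that it is the supremum of the right-hand side of (6).

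## References

[1] A. Boccuto, A. V. Bukhvalov, and A. R. Sambucini. Some inequalities in classical spaces with mixed norms. *Positivity*, 6:393–411, 2002.

[2] J. Bulow and J. Roberts. The simple economics of optimal auctions. *Journal of Political Economy*, 97(5):1060–1090, 1989.

[3] M. Carrasco and A. Cholaquidis. Concave statistical utility maximization bandits via influence-function gradients. *arXiv:2604.22140*, 2026.

[4] A. Cassel, S. Mannor, and A. Zeevi. A general approach to multi-armed bandits under risk criteria. In *Proc. Conference on Learning Theory*, 2018.

[5] E. Delage, D. Kuhn, and W. Wiesemann. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science*, 65(7):3282–3301, 2019.

[6] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[7] G. G. Lorentz. Relations between function spaces. *Proceedings of the American Mathematical Society*, 12:127–132, 1961.

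[8] M. Milman. A note on $L(p,q)$ spaces and Orlicz spaces with mixed norms. *Proceedings of the American Mathematical Society*, 83:743–746, 1981.

[9] M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam, and A. Tajer. Risk-sensitive bandits: Arm mixture optimality and regret-efficient algorithms. In *Proc. International Conference on Artificial Intelligence and Statistics*, 2025.

[10] M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam, and A. Tajer. Preference-centric bandits: Optimality of mixtures and regret-efficient algorithms. *arXiv:2504.20877*, 2025.

[11] M. Tatlı and A. Tajer. Preference-centric bandits in wireless communications: Theory and applications. In *NeurIPS Workshop on AI and ML for Next-Generation Wireless Communications and Networking*, 2025.

[12] P. Wakker. Separating marginal utility and probabilistic risk aversion. *Theory and Decision*, 36:1–44, 1994.

[13] R. Wang and Q. Wu. Quasi-convexity in mixtures for generalized rank-dependent functions. *arXiv:2209.03425*, 2022.

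# Appendix

Appendix A proves the variational formula, and Appendix B constructs the channels of Lemma 1. Appendices C, D, and E prove Theorems 2, 3, and 4. The PM is positively homogeneous in the rewards, so when bounding the gain of an instance we assume that $\max_iU_h(\mathbb F_i)=1$.

For $p\in(0,1]$, let $\mathbb B_p$ be the law of $\mathrm{Bern}(p)/h(p)$. Each such arm satisfies $U_h(\mathbb B_p)=1$.

## A Proof of Theorem 1

We use a form of the classical rearrangement inequality [6]. If $X\ge0$ has CDF $\mathbb Q$ and $R$ is uniform on $(0,1)$, with any joint law, then
$$\mathbb E[Xh'(R)]=\int_0^\infty\mathbb E\big[\mathbb 1\{X>x\}h'(R)\big]\,\mathrm dx\le U_h(\mathbb Q).\tag{9}$$
Indeed, $h'$ is nonincreasing, so $\mathbb E[\mathbb 1_Ah'(R)]\le h(\mathbb P(A))$ for every event $A$. Equality holds in (9) when $X$ is a nonincreasing function of $R$.

**Upper bound.** Fix $\boldsymbol\alpha$ and $\lambda$ with $\Phi_h(\lambda)<\infty$. Let $I\sim\boldsymbol\alpha$, and let $X\sim\mathbb F_I$ given $I$. Couple this pair with a uniform $R$ so that $X$ is a nonincreasing function of $R$. This can be done by generating $X$ as a quantile and then drawing $I$ from its conditional law given $X$.

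On $\{X>x\}$ we have $S_I(x)>0$ almost surely. Taking $p=S_I(x)$ in (3) gives
$$h'(R)\le h(S_I(x))\,\psi_\lambda(R)+\lambda\,\frac{h(S_I(x))}{S_I(x)} .$$
Insert this into (9), which holds with equality. Drop the indicator from the first term, and use $\mathbb P(X>x\mid I)=S_I(x)$ in the second. This gives
$$U_h\Big(\sum_i\alpha(i)\mathbb F_i\Big)\le\mathbb E\big[\psi_\lambda(R)\,U_h(\mathbb F_I)\big]+\lambda\,\mathbb E\big[U_h(\mathbb F_I)\big]\le\Phi_h(\lambda)+\lambda .$$

**Lower bound.** A *plan* $m$ is a family of measurable functions $m_p:(0,1)\to[0,1]$, indexed by $p\in(0,1]$, such that only finitely many are nonzero and $\sum_pm_p\le1$. Its value and cost are
$$V(m)\triangleq\sum_p\int_0^1m_p(u)\frac{h'(u)}{h(p)}\,\mathrm du,\qquad B(m)\triangleq\sum_p\int_0^1\frac{m_p(u)}p\,\mathrm du .$$

Suppose that $B(m)\le1$. Give $\mathbb B_p$ the weight $p^{-1}\int m_p$, and put any remaining weight on $\mathbb B_1$. Given $R$, let $X$ equal $1/h(p)$ with probability $m_p(R)$ for each $p$, and zero otherwise. The mixture stochastically dominates $X$. By (9), its PM is at least $\mathbb E[Xh'(R)]=V(m)$.

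Replacing each $\mathbb B_p$ with $h(p)=1$ by $\mathbb B_1$ can only increase this PM. Since $h$ is strictly increasing until it reaches 1, the remaining arms, together with $\mathbb B_1$, form a rate-selection instance. Its gain is at least $V(m)$.

Define $\Psi(b)\triangleq\sup\{V(m):B(m)\le b\}$ for $b\ge0$. Plans form a convex set, so $\Psi$ is concave and nondecreasing. It is finite because $V\le LB$. Hence it has a supergradient $\lambda\ge0$ at $b=1$, and every plan satisfies
$$V(m)-\lambda B(m)\le\Psi(1)-\lambda .$$
Take finite sets increasing to the rationals in $(0,1]$. For each set, use the plan that selects, at every $u$, a $p$ in the set maximizing $h'(u)/h(p)-\lambda/p$, and selects nothing if the maximum is negative. Continuity in $p$ and monotone convergence give $\lambda+\Phi_h(\lambda)\le\Psi(1)$.

The supremum of the gain over rate-selection instances is at least $\Psi(1)$. Together with the upper bound, this proves both assertions. ∎

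## B Proof of Lemma 1

For small $\varepsilon>0$ and $0\le j\le N$, put $s_j=\ell_0\cdots\ell_j$ and $p_j=\varepsilon^j$. Define
$$h(u)\triangleq\min\Big\{1,\ s_0u+\sum_{k=1}^N(s_k-s_{k-1})\min\{u,\alpha_kp_k\}\Big\}.$$
Since $s_0\ge1$ and $s_N=L$, we have $h\in\mathcal H_L$. For $j\ge1$ and fixed $a\in(0,1]$,
$$\lim_{\varepsilon\to0}\frac{h(ap_j)}{p_j}=s_{j-1}a+(s_j-s_{j-1})\min\{a,\alpha_j\}.\tag{10}$$
To see this, note that the terms with $k<j$ are eventually in their linear range, those with $k>j$ are $O(\varepsilon p_j)$, and the cap at 1 is eventually inactive.

Use the arms $\mathbb B_{p_j}$, whose rates are $r_j=1/h(p_j)$, and set $r_{-1}=0$. By (10), $r_{j-1}/r_j\to0$. For small $\varepsilon$ these arms therefore form an $(N+1)$-state channel in which every arm has PM 1. The mixture with weights $\alpha_j$ has survival function at least $\alpha_jp_j$ on $[r_{j-1},r_j)$. Its PM is thus at least
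$$\sum_{j=0}^N\Big(1-\frac{r_{j-1}}{r_j}\Big)\frac{h(\alpha_jp_j)}{h(p_j)} .\tag{11}$$
The term $j=0$ tends to $\min\{\alpha_0\ell_0,1\}$. By (10), each term $j\ge1$ tends to $y(\alpha_j,\ell_j)$. ∎

## C Proof of Theorem 2

**Lower bounds.** Corollary 1 gives $\mathsf G(L)\ge2-1/L$ for $L>1$, and the case $L=1$ is trivial. For $L>4$, apply Lemma 1 with
$$(\ell_0,\ell_1,\ell_2)=\Big(4,\frac L4,1\Big),\qquad\alpha_0=\frac14,\quad\alpha_1=\frac2{2+\sqrt L},\quad\alpha_2=\frac34-\alpha_1 .$$
The three terms in (6) are $1$, $1-\alpha_1$, and $\alpha_2$. Their sum is
$$\frac74+\frac{\sqrt L-2}{\sqrt L+2}=\frac74+\tanh\Big(\frac14\ln\frac L4\Big).$$
This exceeds $2-1/L=\frac74+\frac{(\sqrt L-2)(\sqrt L+2)}{4L}$ because $4L>(\sqrt L+2)^2$.

**Upper bounds.** Fix $h\in\mathcal H_L$ and let $\omega(v)\triangleq\max\{1/v^2,\,1/(4v)\}$. We prove that
$$\Phi_h(1)\le\int_1^L\omega(v)\,\mathrm dv .\tag{12}$$
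The integral equals $1-1/L$ for $L\le4$ and $\frac34+\frac14\ln\frac L4$ for $L\ge4$. Both upper bounds then follow from (4) with $\lambda=1$.

*Step 1: Decomposition into kinks.* Let $\kappa$ be the Stieltjes measure $-\mathrm dh'$ on $(0,1)$, and define
$$C(t)\triangleq\max_{0<p\le1}\frac{1-t/p}{h(p)}\ \ge0,\qquad t\in(0,1].$$
For $u\in(0,1)$ and $p\in(0,1]$,
$$h'(u)-\sigma(p)\le\frac1p\int_0^p\big(h'(u)-h'(x)\big)_+\mathrm dx=\int_{(u,1)}\Big(1-\frac tp\Big)_+\kappa(\mathrm dt).$$
Dividing by $h(p)$ shows that $\psi_1(u)\le\int_{(u,1)}C\,\mathrm d\kappa$. Integrating over $u$ gives
$$\Phi_h(1)\le\int_{(0,1)}t\,C(t)\,\kappa(\mathrm dt).\tag{13}$$

*Step 2: A differential inequality.* For $t_0>0$, the restriction of $C$ to $[t_0,1]$ is a maximum over $p\in[t_0,1]$ of affine functions with uniformly bounded slopes. Hence $C$ is locally Lipschitz on $(0,1]$, and $C(1)=0$.

Let $t<1$ be a point of differentiability and let $p$ be a maximizer. Since $C(t)\ge1-t>0$, we have $p>t$. The affine function indexed by $p$ touches $C$ from below at $t$, so $-C'(t)=1/(p\,h(p))$.

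If $p=1$, then $p\,h(p)=1\ge h(t)^2$. If $p<1$, the right derivative of the objective with respect to $p$ is nonpositive, which means that $(p-t)h'(p)\ge(t/p)h(p)$. Concavity then gives
$$h(t)\le h(p)-(p-t)h'(p)\le\Big(1-\frac tp\Big)h(p),$$
and therefore
$$t\,h(t)\le\frac tp\Big(1-\frac tp\Big)\,p\,h(p)\le\frac14\,p\,h(p).$$
In both cases,
$$-C'(t)\le\max\Big\{\frac1{h(t)^2},\frac1{4t\,h(t)}\Big\}=\frac{\omega(\sigma(t))}{t^2}.\tag{14}$$

*Step 3: Integration.* For almost every $x$, we have $\int_{(0,x]}t\,\kappa(\mathrm dt)=h(x)-xh'(x)=-x^2\sigma'(x)$. Write $C(t)=\int_t^1(-C'(x))\,\mathrm dx$ in (13), and apply (14) and Tonelli's theorem. This yields
$$\Phi_h(1)\le\int_0^1\omega(\sigma(x))\big(-\sigma'(x)\big)\,\mathrm dx=\int_1^{h'(0)}\omega(v)\,\mathrm dv .$$
Since $h'(0)\le L$, this proves (12). The last assertion of the theorem follows from Corollary 1, because $1/(1-\gamma)\le4$ exactly when $\gamma\le3/4$. ∎

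## D Proof of Theorem 3

The following lemma transfers a bound for a single kink to all concave distortions.

**Lemma 2.** *Suppose that $1\le\lambda\le L$, $\mu\ge0$, and*
$$y(\alpha,\ell)\le\lambda\alpha+\mu\ln\ell\qquad\text{for all }\alpha\in[0,1],\ \ell\ge1 .\tag{15}$$
*Then $\mathsf G(L)\le1+\lambda+\mu\ln(L/\lambda)$.*

*Proof.* Fix $h\in\mathcal H_L$, and let
$$H(v)\triangleq\int_0^1h'(x)\,\mathbb 1\{h'(x)>v\}\,\mathrm dx$$
be the height at which the slope of $h$ falls to $v$ or below. The function $H$ is nonincreasing, and it is positive for $v<h'(0)$.

Since $h(p)\ge p$, we have $\psi_\lambda(u)=0$ whenever $h'(u)\le\lambda$. For $s\triangleq h'(u)>\lambda$, we claim that every $p\in(0,1]$ satisfies
$$\frac1{h(p)}-\frac\lambda{ps}\le\frac1{H(\lambda)}+\mu\int_\lambda^s\frac{\mathrm dv}{vH(v)} .\tag{16}$$

If $h(p)\ge sp$, the left side is nonpositive. If $h'(p)\le\lambda$, then $h(p)\ge H(\lambda)$, and (16) again holds. In the remaining case, $b\triangleq h'(p)$ satisfies $\lambda<b\le h(p)/p<s$. Define $\ell$, $\alpha\in[0,1)$, and $H_0$ by
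$$\ell=s/b,\qquad h(p)=p\big(\alpha s+(1-\alpha)b\big),\qquad H_0=\alpha ps .$$
Thus $H_0$ is the height of the kink of the function that starts at the origin with slope $s$, switches to slope $b$, and passes through $(p,h(p))$.

We have $h'\ge b$ on $[0,p]$ and $h'\le b$ on $[p,1]$. By Tonelli's theorem,
$$\int_b^s\frac{H(v)}{v^2}\,\mathrm dv\le\int_0^ph'(x)\Big(\frac1b-\frac1{h'(x)}\Big)\mathrm dx=\frac{h(p)}b-p=H_0\int_b^s\frac{\mathrm dv}{v^2}.$$
In particular, $H_0>0$. Because $H$ is nonincreasing, there is $v_0\in[b,s]$ such that $(v-v_0)(H(v)-H_0)\le0$ on $[b,s]$. Hence
$$\int_b^s\frac{H(v)-H_0}v\,\mathrm dv\le v_0\int_b^s\frac{H(v)-H_0}{v^2}\,\mathrm dv\le0 .$$
The tangent inequality $1/H\ge1/H_0-(H-H_0)/H_0^2$ now gives
$$\int_b^s\frac{\mathrm dv}{vH(v)}\ge\frac{\ln\ell}{H_0}.$$
The left side of (16) equals $\big(y(\alpha,\ell)-\lambda\alpha\big)/H_0$, which is at most $\mu\ln\ell/H_0$ by (15). This proves (16).

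If $h'(0)\le\lambda$, then $\Phi_h(\lambda)=0$. Otherwise, multiply (16) by $h'(u)$, take the supremum over $p$, and integrate over $\{u:h'(u)>\lambda\}$. Tonelli's theorem and the definition of $H$ give
$$\Phi_h(\lambda)\le\frac{H(\lambda)}{H(\lambda)}+\mu\int_\lambda^{h'(0)}\frac{H(v)}{vH(v)}\,\mathrm dv\le1+\mu\ln\frac L\lambda .$$
The lemma follows from (4). ∎

In the rest of this appendix, $\Lambda\triangleq\ln L$ and $\xi\triangleq\ln\Lambda$.

**Upper bound.** Set
$$\lambda=\frac\Lambda{(1+\xi)^2},\qquad\mu_0=\frac\xi{(1+\xi)^2},\qquad\mu=\mu_0\Big(1+\frac{2e^8}\Lambda\Big).$$
Take $L$ large enough that $L\ge\lambda\ge\xi\ge5$. We verify (15).

For $\ell\le\lambda$, it follows from $y(\alpha,\ell)\le\alpha\ell$. For $\ell>\lambda$, put $D=1+(\ell-1)\alpha$. The arithmetic–geometric mean inequality gives
$$y(\alpha,\ell)-\lambda\alpha=\frac{\ell+\lambda-\ell/D-\lambda D}{\ell-1}\le\frac\ell{\ell-1}\Big(1-\sqrt{\lambda/\ell}\Big)^2 .\tag{17}$$
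Let $d\triangleq\xi-\sqrt{\xi\ln\ell}<\xi$ and $z\triangleq\sqrt{\Lambda/\ell}=\exp\big(d-d^2/(2\xi)\big)$. Then
$$0<1-\sqrt{\lambda/\ell}=\frac{1+\xi-z}{1+\xi},\qquad\sqrt{\mu_0\ln\ell}=\frac{\xi-d}{1+\xi}.\tag{18}$$

*Case 1: $d\ge4$.* Here $z\ge e^{d/2}\ge2+d$, so
$$1+\xi-z\le\xi-d-1\le(\xi-d)(1-1/\xi).$$
Since $\ell\ge\xi$, we also have $\ell/(\ell-1)\le(1-1/\xi)^{-1}$. By (18), the right side of (17) is at most $\mu_0\ln\ell$.

*Case 2: $d<4$.* We first show that $z\ge1+d$. This is clear for $d\le-1$. For $-1<d<4$, it follows from
$$d-\ln(1+d)=\int_0^d\frac x{1+x}\,\mathrm dx\ge\frac{d^2}{10}\ge\frac{d^2}{2\xi}.$$
Moreover, $\ell=\Lambda/z^2\ge e^{-8}\Lambda$ and $\ell\ge2$, so $\ell/(\ell-1)\le1+2e^8/\Lambda$. By (18), the right side of (17) is at most $\mu\ln\ell$.

This establishes (15). Since $\ln\lambda=\xi-2\ln(1+\xi)$, Lemma 2 gives
$$\mathsf G(L)\le(\lambda+\mu_0\Lambda)+(1-\mu_0\ln\lambda)+2e^8\mu_0=\frac\Lambda{1+\xi}+\frac{2\ln\xi+O(1)}{1+\xi}.\tag{19}$$

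**Lower bound.** For large $L$, set
$$\ell_0=\frac{2\Lambda}\xi,\qquad\Lambda_1=\Lambda-\ln\ell_0,\qquad N=\Big\lfloor\frac{\Lambda_1}{\ln\Lambda_1}\Big\rfloor .$$
Take $\ell_1=\dots=\ell_N=e^{\Lambda_1/N}$ and $\alpha_0=\dots=\alpha_N=1/(N+1)$. Since $N\sim\Lambda/\xi$, we eventually have $\alpha_0\ell_0\ge1$. Lemma 1 then gives
$$\mathsf G(L)\ge1+\frac{N\ell_1}{N+\ell_1}=1+\frac1{f(1/N)},\qquad f(x)\triangleq x+e^{-\Lambda_1x}.$$

The function $f$ is minimized at $x^\star=\ln\Lambda_1/\Lambda_1$, where it equals $(1+\ln\Lambda_1)/\Lambda_1$. We have $0\le f''\le\Lambda_1$ on $[x^\star,\infty)$ and $0\le1/N-x^\star=O(\xi^2/\Lambda^2)$. Hence $f(1/N)-f(x^\star)=O(\xi^4/\Lambda^3)$. Using $\ln\Lambda_1\le\xi$, we obtain
$$\mathsf G(L)\ge1+\frac{\Lambda_1}{1+\xi}-O\Big(\frac{\xi^2}\Lambda\Big)=\frac\Lambda{1+\xi}+\frac{\ln\xi+1-\ln2}{1+\xi}-O\Big(\frac{\xi^2}\Lambda\Big).\tag{20}$$
Together, (19) and (20) prove (8). ∎

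## E Proof of Theorem 4

**Upper bound.** Fix $h\in\mathcal S_L$ and a normalized instance. Let $S=\sum_i\alpha(i)S_i$ be the survival function of an optimal mixture, so that the gain is $G=\int_0^\infty h(S(x))\,\mathrm dx$.

Define a probability measure $\mathbb P$ on the pairs $(i,x)$ with $\alpha(i)S_i(x)>0$ by the density
$$\frac1G\,\alpha(i)\,S_i(x)\,\sigma(S(x)).$$
Its $x$-marginal has density $h(S(x))/G$. The variable $Z\triangleq\sigma(S_i(x))/\sigma(S(x))$ satisfies
$$\mathbb E[Z]=\frac1G\sum_i\alpha(i)U_h(\mathbb F_i)\le\frac1G .$$
By Jensen's inequality and $1\le\sigma\le L$,
$$\ln G\le\mathbb E[-\ln Z]\le\int_1^L\mathbb P\big(\sigma(S_i(x))<v<\sigma(S(x))\big)\,\frac{\mathrm dv}v .\tag{21}$$

Fix a $v$ for which the event in (21) is nonempty. By continuity of $\sigma$, there is $u\in(0,1]$ with $\sigma(u)=v$. On the event, monotonicity of $\sigma$ gives $S(x)<u<S_i(x)$. Consequently,
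$$h(S(x))\le h(u)\qquad\text{and}\qquad x\,h(u)\le x\,h(S_i(x))\le U_h(\mathbb F_i)\le1 .$$
The event therefore confines $x$ to a subset of $[0,1/h(u)]$ on which its marginal density is at most $h(u)/G$. Its probability is at most $1/G$, and (21) gives $G\ln G\le\ln L$. Taking the supremum over instances proves the first assertion.

**Sharpness.** Let $L=n^n$. For $0<\varepsilon<1/n$ and $0\le j<n$, put $p_j=\varepsilon^j$, and define
$$h(u)\triangleq\max_{0\le k<n}\ n^k\min\{nu,p_k\}.$$
Each function in this maximum vanishes at zero, is nondecreasing and $n^n$-Lipschitz, and has a nonincreasing ratio to $u$. The maximum inherits these properties, and $h(1)=1$. Hence $h\in\mathcal S_{n^n}$.

At $u=p_j$, the terms with $k<j$ are at most $n^{k+1}p_j\le(n\varepsilon)^j$. Those with $k\ge j$ are at most $(n\varepsilon)^k\le(n\varepsilon)^j$. The term $k=j$ already equals $(n\varepsilon)^j$ at $u=p_j/n$. Thus
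$$h(p_j/n)=h(p_j)=(n\varepsilon)^j .$$
The arms $\mathbb B_{p_j}$ form an $n$-state channel with rates $(n\varepsilon)^{-j}$, and each has PM 1. The bound (11) uses only monotonicity of $h$. It shows that the uniform mixture has PM at least $1+(n-1)(1-n\varepsilon)$, which tends to $n$ as $\varepsilon\to0$. ∎
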